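# How Approximate Can Causal Alignment Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Curriculum learning trains an agent in edited versions of a target task, expecting that behavior optimal in these source tasks stays optimal in the target. Li, Zhang and Bareinboim gave a graphical condition for this: at each action, the edit must be independent of the downstream rewards given the action and the agent's input. However, an independence inferred from data is only known to hold approximately and on average. This paper determines how far the condition can be relaxed. We construct a task with two binary actions, and an edit of its initial state, whose violation of the condition is arbitrarily small under every policy. Yet every source-optimal policy forfeits almost the entire target reward. We then prove matching guarantees. Suppose no state is more than $C$ times likelier in the target than in the source. For any fixed number of actions (at least two), the largest harmless violation is $\Theta(1/\log C)$ in general, $\Theta(1/\log\log C)$ when actions do not affect observations, and $\Theta(1)$ in soluble tasks.

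## 1 Introduction

Practice helps only if it rewards the right habits. In curriculum reinforcement learning, a designer provides practice by editing a target task into simpler source tasks. When the agent cannot see everything that determines its reward, an edit may change what its observations mean, and so teach it the wrong behavior (Jiang et al., 2022). Li et al. (2024) studied this problem with structural causal models. Their *editability* criterion is a d-separation, which ensures that an action taken at a given input has the same consequences in both tasks. Further related work is discussed in App. C.

The criterion requires a correct causal diagram, and Li et al. suggest causal discovery as a way to loosen this requirement. Finite data, however, can at best show that an independence holds up to a small average error. One would therefore like a stronger theorem, stating that nearly editable implies nearly aligned. In *soluble* tasks, where the agent remembers enough for backward induction, this follows from a standard argument. Agents with limited memory need not face soluble tasks.

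For concreteness, consider an agent that decides whether to enter one of $n$ corridors, and then whether to open the box in the room it reaches. It occasionally arrives through a side door, in which case the box is a decoy, and it does not remember how it arrived. We show that tilting the start distribution can teach this agent never to enter any corridor. At the same time, under every policy, the tilt misleads it about the box by only $O(1/n)$ on average.

This paper measures the extent of this phenomenon. Our contributions are as follows. (1) We prove that no bound on the target regret in terms of the average violation alone is possible, even with two binary actions. (2) We show that the failure persists, at an exponentially slower rate, when actions have no effect on observations. (3) We prove regret bounds that require no solubility and show that both constructions have the optimal dependence on coverage.

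### 1.1 Preliminaries

We use the framework of Li et al. (2024), with finite domains. A task consists of a structural causal model (Pearl, 2009), actions $X_1,\dots,X_H$ with inputs $S_1,\dots,S_H$, and reward signals $\boldsymbol Y$ whose sum $R$ lies in $[0,1]$. The input $S_i$ is a non-descendant of $X_i,\dots,X_H$. A policy $\pi$ is a sequence of decision rules $\pi_i(x\mid s)$. A source task $\mathcal T'$ has the same diagram, domains and policy space as the target $\mathcal T$, but may differ in the mechanisms of a set $\Delta$ of variables.

Let $\tau$ be an indicator pointing into $\Delta$. The set $\Delta$ is *editable* with respect to $X_i$ if $\tau$ is d-separated from $\boldsymbol Y\cap \mathit{De}(X_i)$ by $(X_i,S_i)$. A task is *soluble* if, for all $j<i$, the same separation holds for a new parent of $X_j$. Both conditions refer to the diagram in which the parents of each action are its inputs.

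Let $I_i$ be the domain of $S_i$. We treat these domains as disjoint and call their elements *states*. For $s\in I_i$, write

$$p_s(\pi)=P(S_i=s;\pi),\qquad Q_s(x;\pi)=\mathbb E[R\mid S_i=s;\ \pi_{-i},\mathrm{do}(X_i=x)].$$

Their source counterparts are $q_s$ and $Q'_s$. Expectations conditional on null events are set to zero. The probabilities $p_s,q_s$ depend only on $\pi_{<i}$. The expected reward is $V(\pi)$ in the target and $W(\pi)$ in the source. For every $i$,

$$V(\pi)=\sum_{s\in I_i}p_s(\pi)\sum_x\pi_i(x\mid s)\,Q_s(x;\pi),\tag{1}$$

and likewise for $W$.

## 2 Challenges of Approximately Aligned Source Tasks

We first turn editability into a quantity. Write $\operatorname{osc}_x g=\max_x g(x)-\min_x g(x)$.

**Definition 1 (Defect).** The defect of a source task at $X_i$ is

$$\delta_i=\sup_\pi\sum_{s\in I_i}p_s(\pi)\operatorname{osc}_x\big(Q_s(x;\pi)-Q'_s(x;\pi)\big).$$

Its defect is $\delta=\max_i\delta_i$.

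In words, under every policy, the two tasks agree on the relative merits of all actions up to $\delta$, on average over the states visited in the target.

**Definition 2 (Coverage and Regret).** A source task has coverage $C\in[1,\infty)$ if $p_s(\pi)\le C\,q_s(\pi)$ for all $s$ and $\pi$. Its regret is

$$\mathrm{Reg}=\max_\pi V(\pi)-\min_{\pi^\circ\in\arg\max W}V(\pi^\circ).$$

We assume finite coverage throughout, so the source reaches every state that the target does. If $\Delta$ is editable with respect to $X_i$, then $\delta_i=0$. Indeed, the rewards downstream of $X_i$ have the same conditional law in both tasks, and the other rewards contribute terms that do not depend on $x$.

In soluble tasks, a small defect is enough. The following is a routine use of the performance difference identity (Kakade & Langford, 2002), included for comparison.

**Proposition 1 (Soluble Tasks).** *If the target task is soluble, then $\mathrm{Reg}\le 2H\delta$.*

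The next example shows that nothing of this kind holds in general.

**Example 1 (Masked Decoy).** Fix $n\ge1$ and $\gamma\in(0,1/4]$. There are two binary actions, with inputs $S_1\in\{0,\dots,n\}$ and $S_2\in\{1,\dots,n,\bot\}$. The rewards $Y_1,Y_2$ are zero unless stated otherwise.

- *Staying out.* If $S_1\ge1$ and $X_1=0$, then $S_2=\bot$ and $Y_1=2\gamma$.
- *Entering.* If $S_1=\ell\ge1$ and $X_1=1$, draw an overshoot $D$ with probabilities $\kappa(0)=1-\gamma$ and $\kappa(d)=\gamma2^{-d}$ for $d\ge1$. If $\ell+D\le n$, then $S_2=\ell+D$ and $Y_2=X_2$. Otherwise $S_2=\bot$.
- *Decoy.* If $S_1=0$, then $S_2=t$ with probability $3\cdot4^{-t}$ for $t=1,\dots,n$, and in that case $Y_2=1-X_2$. With the remaining probability, $S_2=\bot$.

In the target, $S_1$ is uniform. The source edits only $S_1$, setting $P'(S_1=\ell)\propto4^{-\ell}$. $\blacksquare$

**Theorem 1 (Failure of Approximate Alignment).** *Example 1 has coverage $4^n$ and satisfies*

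$$\delta_1=0,\qquad \delta_2\le\frac{2\log_2(3/\gamma)+10}{n+1},\qquad \mathrm{Reg}\ge1-3\gamma-\frac2{n+1}.$$

*Every source-optimal policy incurs this loss.*

Taking $\gamma=1/n$ sends the defect to $0$ and the regret to $1$. The reason is that, in the source, overshoots from the first corridor a policy enters soon outnumber the decoys in all later rooms. A given policy is therefore misled in only a few rooms. But every policy that enters has a first corridor, and that corridor dominates its source reward.

Two observations follow from the proof. First, the source optimum is a local maximum of $V$, so exact projected gradient ascent in the target does not leave it. Second, $\{S_1\}$ is editable with respect to $X_1$, although the optimal rules for $X_1$ differ for large $n$. Thus the action-by-action statement of Li et al. (2024, Thm. 1) needs a further hypothesis in insoluble tasks. This is why Definition 1 constrains all actions.

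### 2.1 Static Tasks

Example 1 uses the first action to change what the second one sees. One might hope that ruling this out restores stability.

**Definition 3 (Static Task).** A task is static if no input is a descendant of an action.

**Example 2 (Harmonic Coordination).** Let $h=\sum_{d=1}^n1/d$, with $n$ large enough that $h\ge4$. Draw a level $N\in\{1,\dots,n\}$ and, independently, a gap $D\in\{1,\dots,n\}$ with probabilities $\kappa(d)=1/(dh)$. A fair coin sets $(S_1,S_2)$ to $(N,N+D)$ or $(N+D,N)$. Both actions are binary, and

$$R=\begin{cases}1&\text{if }X_1=X_2=1\text{ and }\max(S_1,S_2)\le n,\\ 3/h&\text{if }X_1=X_2=0,\\ 0&\text{otherwise.}\end{cases}$$

In the target, $N$ is uniform. The source edits only $N$, setting $P'(N=\ell)\propto2^{\ell}$. $\blacksquare$

**Theorem 2 (Failure in Static Tasks).** *Example 2 is static, has coverage $2^n$, and satisfies $\delta\le20/h$ and $\mathrm{Reg}\ge1-4/h$. Its source-optimal policy is unique.*

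In the source, a decision with input at most $n$ is almost sure that the other input is higher. The poor convention $X_1=X_2=0$ therefore spreads downward from the top, as in the electronic mail game (Rubinstein, 1989). In the target, the other input is typically about as likely to be lower as higher. These beliefs are very different, but no policy turns the difference into a large average difference in action values. The cancellation comes from the boundedness of the discrete Hilbert transform.

In both examples, the proofs also bound the average total variation distance between the conditional laws of the downstream rewards. The failure is therefore not caused by comparing only expectations.

## 3 Alignment Guarantees via Threshold Policies

The examples have defects $O(1/\log C)$ and $O(1/\log\log C)$. We now show that neither rate can be improved.

Let $\pi^\circ$ be source-optimal and $\pi^*$ target-optimal. A small defect does not make $V$ close to $W$, so the two values cannot be compared directly. It does make a change at one state $s$ worth about $p_s/q_s$ times as much in the target as in the source. This suggests moving from $\pi^\circ$ to $\pi^*$ in decreasing order of that ratio. Algorithm 1, which is used only in the analysis, does so.

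> **Algorithm 1: ThresholdSweep**
>
> **Input:** policies $\pi^\circ,\pi^*$ and thresholds $C=\theta_0>\dots>\theta_M=0$.
>
> 1. Set $\pi\leftarrow\pi^\circ$, with every state unswitched.
> 2. For $k=1,\dots,M$, and within each $k$ for $i=1,\dots,H$:
>    - let $T_i^k$ be the set of unswitched $s\in I_i$ with $p_s(\pi)>\theta_kq_s(\pi)$;
>    - switch each $s\in T_i^k$ by setting $\pi_i(\cdot\mid s)\leftarrow\pi_i^*(\cdot\mid s)$.

The difficulty is that switching one state changes the ratios at later states, possibly far past the current threshold. We show that such a state must have crossed the threshold on the way, and that this limits its influence on $V-\theta_kW$.

**Theorem 3 (General Tasks).** *Every source task with defect $\delta$ and coverage $C$ satisfies*

$$\mathrm{Reg}\le12\cdot3^H\sqrt{\delta\ln(1+C)}.$$

The bound does not depend on the diagram or on the number of states. Its proof also shows that the dependence on $C$ comes entirely from averaging over states.

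**Corollary 1 (Uniform Defect).** *Suppose that $\operatorname{osc}_x(Q_s-Q'_s)\le\delta_\infty$ for every $\pi$ and every $s$ with $p_s(\pi)>0$. Then $\mathrm{Reg}\le2\cdot3^H\delta_\infty$.*

In static tasks the ratios do not move, and the dependence on coverage improves exponentially.

**Theorem 4 (Static Tasks).** *There is a constant $c_H$, depending only on $H$, such that in every static task*

$$\mathrm{Reg}\le c_H\Big(\delta\ln\big(2+\ln(1+C)\big)+\delta^{1/3}\Big).$$

### 3.1 Sharp Tolerances

**Definition 4 (Tolerance).** Fix $H\ge2$ and $\varepsilon\in(0,1)$. The tolerance of a class of $H$-action tasks at coverage $C$ is the supremum of all $d$ with the following property: for every target in the class, every source with coverage $C$ and defect at most $d$ has regret at most $\varepsilon$.

**Theorem 5 (Tolerance of Causal Alignment).** *As $C\to\infty$, the tolerances are as follows, with constants depending only on $H$ and $\varepsilon$.*

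| Class of tasks | Tolerance |
|---|---|
| Soluble | $\Theta(1)$ |
| Static | $\Theta(1/\log\log C)$ |
| All | $\Theta(1/\log C)$ |

Thus a curriculum that makes some target states $2^n$ times rarer needs editability to accuracy of order $1/n$ in the worst case, and that accuracy is enough.

## 4 Conclusion

We determined how far the independence behind causally aligned source tasks can be relaxed for a fixed number of actions. Without solubility, no fixed average error is safe. The safe error shrinks logarithmically with the coverage ratio in general, and doubly logarithmically in static tasks. Both rates are attained with two binary actions and a geometric tilt of a single root variable.

## References

- E. Bareinboim and J. Pearl. Causal inference and the data-fusion problem. *PNAS*, 113(27), 2016.
- R. Carey, S. Lee, and R. J. Evans. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883, 2024.
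- H. Carlsson and E. van Damme. Global games and equilibrium selection. *Econometrica*, 61(5), 1993.
- M. Jiang et al. Grounding aleatoric uncertainty for unsupervised environment design. *NeurIPS*, 2022.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- H. Kao and V. Subramanian. Common information based approximate state representations in multi-agent reinforcement learning. arXiv:2110.12603, 2021.
- D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior*, 45(1), 2003.
- S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.
- S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47(9), 2001.
- M. Li, J. Zhang, and E. Bareinboim. Causally aligned curriculum learning. *ICLR*, 2024. arXiv:2503.16799.
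- J. Liao, H. Ren, and Z. Yang. Transportable offline reinforcement learning in presence of unmeasured confounding. arXiv:2610.38253, 2026.
- X. Liu and K. Zhang. Partially observable multi-agent reinforcement learning with information sharing. arXiv:2308.08705, 2023.
- D. Oyama and O. Tercieux. On the strategic impact of an event under non-common priors. MPRA Paper 4559, 2007.
- J. Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.
- A. Rubinstein. The electronic mail game. *American Economic Review*, 79(3), 1989.
- S. Saengkyongam, N. Thams, J. Peters, and N. Pfister. Invariant policy learning: A causal perspective. arXiv:2106.00808, 2021.
- T. Ui. Robust equilibria of potential games. *Econometrica*, 69(5), 2001.

## A Detailed Computations of the Examples

In both examples the tasks differ only in the law of one root variable. The largest likelihood ratio of that variable is therefore a valid coverage constant. It is at most $\frac43\cdot4^n/(n+1)\le4^n$ in Example 1, and at most $(2^n-1)/n\le 2^n$ in Example 2.

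### Proof of Theorem 1

Let $x_\ell=\pi_1(1\mid\ell)$ and $y_t=\pi_2(1\mid t)$ for $1\le\ell,t\le n$. The choices at $S_1=0$ and at $S_2=\bot$ have no effect.

*Regret.* With $Z=\sum_{\ell=0}^n4^{-\ell}$,

$$Z\big(W(x,y)-W(0,0)\big)=\sum_{\ell=1}^n4^{-\ell}x_\ell\Big(\sum_{d=0}^{n-\ell}\kappa(d)y_{\ell+d}-2\gamma\Big)-3\sum_{t=1}^n4^{-t}y_t .$$

The inner sum is at most $y_\ell+\gamma$, so the right side is at most $-\sum_\ell4^{-\ell}(\gamma x_\ell+2y_\ell)$. Hence every source-optimal policy has $x=y=0$. In the target, for every $y$,

$$V(0,y)\le2\gamma+\frac1{n+1},\qquad V(1,1)\ge\frac{(1-\gamma)n}{n+1}\ge1-\gamma-\frac1{n+1}.$$

This gives the regret bound. When that bound is positive, it also shows that every target optimum has $x\ne0$. At $(0,0)$ the partial derivatives of $V$ are $-2\gamma/(n+1)$ and $-3\cdot4^{-t}/(n+1)$, so this point is a local maximum.

*Defect.* The tasks coincide given $S_1$, so $\delta_1=0$. The state $\bot$ contributes nothing to $\delta_2$. For $1\le t\le n$, put

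$$f_t=3\cdot4^{-t},\qquad A_t=\sum_{\ell=1}^t x_\ell\,\kappa(t-\ell),\qquad B_t=\sum_{\ell=1}^t x_\ell\,\kappa(t-\ell)\,4^{t-\ell}.$$

Then $p_t=(A_t+f_t)/(n+1)$. Given $S_2=t$, the probability of a decoy is $\alpha_t=f_t/(A_t+f_t)$ in the target and $\beta_t=3/(3+B_t)$ in the source. The target action values are $Q_t(0)=\alpha_t$ and $Q_t(1)=1-\alpha_t$, and similarly in the source. So state $t$ contributes

$$2p_t|\alpha_t-\beta_t|=\frac{2\,|f_t(1-\beta_t)-A_t\beta_t|}{n+1}\le\frac{2(f_t+A_t\beta_t)}{n+1}.\tag{2}$$

Let $G_t=\sum_{\ell\le t}x_\ell2^{t-\ell}$. We have $G_{t+1}\ge2G_t$. Since $\kappa(d)\ge\gamma2^{-d}$ for all $d\ge0$, we also have $B_t\ge\gamma G_t$. Therefore

$$\sum_tA_t\beta_t=\sum_\ell x_\ell\sum_{d=0}^{n-\ell}\kappa(d)\beta_{\ell+d}\le\sum_\ell\frac{3x_\ell}{3+\gamma G_\ell}.$$

The indices with $G_\ell<1$ form an initial segment, on which $\sum x_\ell<1$. Number the remaining indices $j=0,1,\dots$ in order. The $j$-th has $G_\ell\ge2^j$, so together they contribute at most

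$$\sum_{j\ge0}\min\{1,\,3/(\gamma2^j)\}\le\log_2(3/\gamma)+3.$$

Finally, $\sum_tf_t\le1$. Summing (2) gives the bound on $\delta_2$. $\square$

### Proof of Theorem 2

*Regret.* Let $Z=\sum_{\ell=1}^n2^\ell$. The all-zero policy earns $3/h$ in every episode. Take any other deterministic policy.

If neither rule outputs $1$ at a state at most $n$, the policy never earns $1$. It earns $0$ with positive probability, so it is worse.

Otherwise, let $t\le n$ be the largest state at most $n$ at which some rule outputs $1$. Earning $1$ requires $N+D\le t$, which has source probability at most

$$\frac1Z\sum_d\kappa(d)\,2^{t-d+1}\le\frac{2^{t+1}\ln2}{hZ}.$$

With source probability $2^{t-1}/Z$, we have $N=t$ and that rule receives $N$. The reward is then $0$, because the other input either exceeds $n$ or produces the action $0$. The gain over the all-zero policy is therefore at most

$$\frac{2^t}{hZ}\Big(2\ln2-\frac32\Big)<0.$$

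Randomized policies are mixtures of deterministic ones, so the all-zero policy is the unique source optimum. In the target, the all-one policy earns $1-\mathbb E[D]/n=1-1/h$. Hence $\mathrm{Reg}\ge1-4/h$.

*Defect.* By symmetry, consider $X_1$. Fix $\pi_2$ and an action $x$. Let $\mu_s$ and $\mu'_s$ be the probabilities of a nonzero reward given $S_1=s$ and $X_1=x$, in the target and the source. Given $x$, the reward has only one nonzero value, so $|Q_s(x)-Q'_s(x)|\le|\mu_s-\mu'_s|$. As there are two actions, it suffices to prove $\sum_sp_s|\mu_s-\mu'_s|\le10/h$.

States $s>n$ have total target probability $1/(2h)$. For $s\le n$, both $\mu_s$ and $\mu'_s$ are conditional expectations of $\phi(S_2)$, for a single function $\phi:\{1,\dots,2n\}\to[0,1]$ that does not depend on $s$. Extend $\phi$ by zero to $\mathbb Z$, and put

$$\Phi^\pm(s)=\sum_d\kappa(d)\,\phi(s\pm d),\qquad r_s=P(D<s).$$

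In the source, given $S_1=s\le n$, the odds of $S_1=N+D$ against $S_1=N$ are at most $\sum_d\kappa(d)2^{-d}\le1/h$. Thus $|\mu'_s-\Phi^+(s)|\le1/h$.

In the target, $p_s=(1+r_s)/(2n)$ and $\mu_s=(\Phi^+(s)+\Phi^-(s))/(1+r_s)$. Thus

$$p_s|\mu_s-\Phi^+(s)|\le\frac{|\Phi^+(s)-\Phi^-(s)|+1-r_s}{2n},\qquad \sum_{s=1}^n(1-r_s)=\mathbb E[D]=\frac nh.$$

The map $\phi\mapsto\Phi^+-\Phi^-$ is a convolution. Its Fourier multiplier has modulus

$$\frac2h\,\Big|\sum_{d=1}^n\frac{\sin d\xi}{d}\Big|\le\frac{10}h.$$

Here we used the classical fact that these sine sums are bounded by $5$. (Split the sum at $d=1/|\xi|$, use $|\sin u|\le|u|$ below that point, and sum by parts above it.) Since $\|\phi\|_2\le\sqrt{2n}$, Parseval and Cauchy–Schwarz give

$$\sum_{s=1}^n|\Phi^+(s)-\Phi^-(s)|\le10\sqrt2\,n/h.$$

Adding the four contributions gives $\big(\frac12+1+\frac12+5\sqrt2\big)/h<10/h$. $\square$

## B Proofs of the Guarantees

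### Proof of Proposition 1

By solubility, for $s\in I_i$ the differences $Q'_s(x;\pi)-Q'_s(x';\pi)$ are the same for all $\pi_{<i}$ with $q_s(\pi)>0$. Backward induction therefore gives a deterministic policy $\bar\pi$ such that $\bar\pi_i(s)$ maximizes $Q'_s(\cdot\,;\pi_{<i},\bar\pi_{>i})$ whenever $q_s(\pi)>0$.

For any $\pi$ and $s\in I_i$, let

$$g_s=\sum_x\pi_i(x\mid s)\,Q_s(x;\pi_{<i},\bar\pi_{>i})-Q_s(\bar\pi_i(s);\pi_{<i},\bar\pi_{>i}),$$

and define $g'_s\le0$ likewise in the source. Telescoping with (1) gives

$$V(\pi)-V(\bar\pi)=\sum_sp_s(\pi)g_s,\qquad W(\pi)-W(\bar\pi)=\sum_sq_s(\pi)g'_s.$$

Also $\sum_sp_s(\pi)|g_s-g'_s|\le H\delta$. Taking $\pi=\pi^*$ yields $V(\pi^*)-V(\bar\pi)\le H\delta$. For $\pi=\pi^\circ$, source optimality forces $g'_s=0$ wherever $q_s>0$, and hence wherever $p_s>0$. This yields $V(\bar\pi)-V(\pi^\circ)\le H\delta$. $\square$

### Notation for Theorems 3 and 4

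Fix any source optimum $\pi^\circ$ and target optimum $\pi^*$, and let $L=\ln(1+C)$. For a vector $z$ with one coordinate $z_s\in[0,1]$ per state, consider the policy that uses $(1-z_s)\pi^\circ+z_s\pi^*$ at $s$. We regard all quantities as functions of $z$ and call $z_i=(z_s)_{s\in I_i}$ the $i$-th *block*. We must bound $V(\mathbf 1)-V(\mathbf 0)$, knowing that $W(z)\le W(\mathbf 0)$ for all $z$.

Put

$$a_s=\frac{\partial V}{\partial z_s},\qquad b_s=\frac{\partial W}{\partial z_s},\qquad \lambda_s=\frac{p_s}{q_s},\qquad e_s=a_s-\lambda_sb_s.$$

If $q_s=0$, then $p_s=a_s=b_s=0$, and we set $\lambda_s=0$. Each of $V,W,p_s,q_s,a_s,b_s$ is affine in each block. By (1), we have $|b_s|\le q_s$ and

$$e_s=p_s\sum_x\big(\pi^*_i(x\mid s)-\pi^\circ_i(x\mid s)\big)\big(Q_s(x)-Q'_s(x)\big).$$

Hence $|e_s|\le p_s\operatorname{osc}_x(Q_s-Q'_s)$, and

$$\sum_{s\in I_i}|e_s(z)|\le\delta\quad\text{for all }i\text{ and }z.\tag{3}$$

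The next lemma lets us apply (3) at a different point of a segment for each state.

**Lemma 1.** *Let $z(\alpha)$, $\alpha\in[0,1]$, be a line segment along which only one block varies. Then $\sum_{s\in I_i}\sup_\alpha|e_s(z(\alpha))|\le4\delta$.*

*Proof.* Drop the subscript $s$. Along the segment, $qe=qa-pb$ is a polynomial of degree at most two. Interpolating at $0,\frac12,1$ gives

$$(qe)(\alpha)=(1-\alpha)(1-2\alpha)\,(qe)(0)+4\alpha(1-\alpha)\,(qe)(\tfrac12)+\alpha(2\alpha-1)\,(qe)(1).$$

Since $q$ is affine and nonnegative, each of $(1-\alpha)q(0)$, $\alpha q(1)$ and $2\alpha(1-\alpha)q(\frac12)$ is at most $q(\alpha)$. Therefore

$$|e(\alpha)|\le|e(0)|+2|e(\tfrac12)|+|e(1)|.$$

This also holds when $q(\alpha)=0$, since then $e(\alpha)=0$. Sum over $s$ and apply (3). $\square$

### Proof of Theorem 3

Run Algorithm 1 with $1+\theta_k=(1+C)^{1-k/M}$. With $\eta=e^{L/M}-1$, we have $\theta_{k-1}-\theta_k=\eta(1+\theta_k)$. Let $z^k$ be the indicator of the states switched by the end of stage $k$, with $z^0=\mathbf 0$.

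*Step 1: an invariant.* For $s\in I_i$, the values $p_s,q_s$ depend only on earlier blocks. Hence

$$z^k_s=0\ \Longrightarrow\ p_s(z^k)\le\theta_k\,q_s(z^k).\tag{4}$$

For $k=0$ this is coverage. For $k=M$ it says that the target almost surely visits only switched states, so $V(z^M)=V(\pi^*)$.

*Step 2: a bound on masses.* For $s\in I_i$, let $m_s$ be the sum of $p_s+q_s$ over the $2^{i-1}$ ways of setting each earlier block to $\mathbf 0$ or $\mathbf 1$. Both $p_s$ and $q_s$ are nonnegative combinations of products $\prod_{j<i}\pi_j(x_j\mid s_j)$. Each rule under consideration is entrywise at most $\pi_j^\circ+\pi_j^*$. Thus

$$p_s(z)+q_s(z)\le m_s\ \text{ for all }z,\qquad\sum_{s\in I_i}m_s=2^i.\tag{5}$$

Write $m(T)=\sum_{s\in T}m_s$.

*Step 3: one stage.* Fix $k$, and abbreviate $\theta=\theta_k$, $u=z^{k-1}$, $v=z^k$ and $T_i=T_i^k$. Let

$$F=V-\theta W,\qquad f_s=\frac{\partial F}{\partial z_s}=e_s+(\lambda_s-\theta)b_s,\qquad \rho_i=\max_{z:\ z_{<i}=v_{<i}}\ \sum_{s\in T_i}|f_s(z)|.$$

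When the blocks before $j$ equal $v_{<j}$, changing block $j$ from $u_j$ to $v_j$ changes $F$ by at most $\rho_j$, whatever the later blocks are. In particular, $F(v)-F(u)\le\sum_i\rho_i$. We claim that

$$\rho_i\le4i\delta+\eta\,m(T_i)+2\sum_{j<i}\rho_j.\tag{6}$$

Fix $z$ with $z_{<i}=v_{<i}$. For $0\le j<i$, let

$$y^j=(v_1,\dots,v_j,\ u_{j+1},\dots,u_{i-1},\ z_i,\dots,z_H).$$

Let $\Gamma$ be the polygonal path through $y^0,\dots,y^{i-1}=z$. Only one block varies along each of its segments.

For $1\le j<i$, regard $F(y^j)-F(y^{j-1})$ as a function of block $i$. It is affine on $[0,1]^{I_i}$ and bounded in absolute value by $\rho_j$. The absolute values of its linear coefficients sum to its maximum minus its minimum. Therefore

$$\sum_{s\in I_i}|f_s(y^j)-f_s(y^{j-1})|\le2\rho_j.\tag{7}$$

Next, each $s\in T_i$ has a point of $\Gamma$ at which $|f_s|\le|e_s|+\eta m_s$. To see this, note that $p_s-\theta q_s>0$ at $z$, and consider two cases.

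- Suppose $p_s-\theta q_s\le0$ at $y^0$. Then this quantity vanishes somewhere on $\Gamma$. At that point $\lambda_s=\theta$ or $b_s=0$, so $f_s=e_s$.
- Suppose $p_s-\theta q_s>0$ at $y^0$. The values of $p_s,q_s$ at $y^0$ equal those at $u$, and $u_s=0$. By (4), $\theta<\lambda_s\le\theta_{k-1}$ at $y^0$. So at that point $|(\lambda_s-\theta)b_s|\le\eta(1+\theta)q_s\le\eta(q_s+p_s)\le\eta m_s$.

Since $f_s$ is affine on each segment of $\Gamma$, it follows that

$$|f_s(z)|\le\sup_\Gamma|e_s|+\eta m_s+\sum_{j=1}^{i-1}|f_s(y^j)-f_s(y^{j-1})|.\tag{8}$$

Sum (8) over $s\in T_i$. Bound the first term by Lemma 1, or by (3) if $i=1$, and the last term by (7). This proves (6).

By (6), the partial sums $E_i=\sum_{j\le i}\rho_j$ satisfy $E_i\le3E_{i-1}+4i\delta+\eta\,m(T_i)$. As $\sum_{i\ge1}4i\,3^{-i}=3$, we obtain

$$F(v)-F(u)\le3^H\Big(3\delta+\eta\sum_i3^{-i}m(T_i^k)\Big).\tag{9}$$

*Step 4: summing the stages.* Let $w_k=W(z^k)-W(\mathbf 0)\le0$. Since $w_0=0$ and $\theta_M=0$,

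$$\sum_{k=1}^M\theta_k(w_k-w_{k-1})=\sum_{k=1}^{M-1}(\theta_k-\theta_{k+1})\,w_k\le0.\tag{10}$$

Each state is switched at most once, so $\sum_km(T_i^k)\le2^i$ by (5). Summing (9) over $k$ and using (10) gives

$$V(\pi^*)-V(\pi^\circ)\le3^H(3M\delta+2\eta).$$

If $\delta=0$, let $M\to\infty$. Otherwise put $r=\sqrt{\delta L}$. We may assume $r<1$, since the regret is at most $1$. Take $M=\lceil L/r\rceil$. Then $\eta\le e^r-1\le2r$. Also $M\delta\le r+r^2/L\le2.5\,r$, because $L\ge\ln2$. The regret is therefore at most $11.5\cdot3^Hr$. $\square$

### Proof of Corollary 1

Now $|e_s|\le\delta_\infty m_s$ everywhere. Using this in (8) replaces the term $4i\delta$ in (6) by $\delta_\infty m(T_i)$. The rest of the proof gives $\mathrm{Reg}\le2\cdot3^H(\delta_\infty+\eta)$. Let $M\to\infty$. $\square$

### Proof of Theorem 4

In a static task the joint law of the inputs does not depend on the policy, so each $\lambda_s$ is a constant. For nonempty $J\subseteq\{1,\dots,H\}$, let $I_J=\prod_{j\in J}I_j$. Expand

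$$V(z)=V(\mathbf 0)+\sum_J\sum_{\mathbf s\in I_J}v_J(\mathbf s)\prod_{j\in J}z_{s_j},$$

and define the coefficients $w_J$ of $W$ in the same way. Put $\lambda_{\min}(\mathbf s)=\min_{j\in J}\lambda_{s_j}$ and $\Lambda(\mathbf s)=1+\max_{j\in J}\lambda_{s_j}$.

*Step 1: reduction to one set $J$.* Let $z^\theta_s=\mathbb 1\{\lambda_s>\theta\}$. Source optimality gives

$$\sum_J\sum_{\mathbf s}\lambda_{\min}w_J=\int_0^\infty\big(W(z^\theta)-W(\mathbf 0)\big)\,d\theta\le0.$$

Hence

$$V(\mathbf 1)-V(\mathbf 0)\le\sum_J\sum_{\mathbf s}(v_J-\lambda_{\min}w_J).\tag{11}$$

Fix $J$ from now on, and call its first index $1$.

*Step 2: two estimates.* Given all inputs, the expected source reward is a multi-affine function of $z_{s_1},\dots,z_{s_H}$ with values in $[0,1]$. Its coefficients are alternating sums of at most $2^H$ such values. Thus $|w_J(\mathbf s)|\le2^HP'(S_J=\mathbf s)$. Each $\lambda_{S_j}$ has source mean $1$, so

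$$\sum_{\mathbf s}\Lambda\,|w_J|\le2^H(H+1).\tag{12}$$

For a function $\chi$ on $I_J$, let $\|\chi\|$ be the infimum of $\sum_k|\alpha_k|$ over representations $\chi(\mathbf s)=\sum_k\alpha_k\prod_j\phi_{k,j}(s_j)$ with all $\phi_{k,j}$ valued in $[-1,1]$. This norm is submultiplicative under pointwise products. We claim that, for $i\in J$,

$$\Big|\sum_{\mathbf s}(v_J-\lambda_{s_i}w_J)\,\chi\Big|\le2^H\delta\,\|\chi\|.\tag{13}$$

It suffices to treat $\chi=\prod_j\phi_j(s_j)$. Set the blocks outside $J$ to zero. For each $j\in J\setminus\{i\}$, set block $j$ to either the positive part or the negative part of $\phi_j$. Sum $\sum_{s\in I_i}\phi_i(s)e_s(z)$ over these choices, with a factor $-1$ for each negative part. Monomials using a block outside $J$ vanish, and monomials missing a block of $J\setminus\{i\}$ cancel. What remains is exactly the sum in (13). Each choice contributes at most $\delta$ by (3), which proves the claim.

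*Step 3: selecting an almost minimal ratio.* Let $\ell_s=\ln(1+\lambda_s)\in[0,L]$. Fix an integer $B\ge1$ and draw $\omega$ uniformly from $[0,B)$. Give each state a coarse label and a fine label:

$$c_s=\lfloor(\ell_s+\omega)/B\rfloor,\qquad g_s=\lfloor B(\ell_s+\omega-Bc_s)\rfloor\in\{0,\dots,B^2-1\}.$$

Coarse labels can be written with $K=\lceil\log_2(L+2)\rceil$ bits. Define an index $\iota(\mathbf s)\in J$ as follows.

- If all coarse labels in $\mathbf s$ agree, take the first index with the smallest fine label.
- Otherwise, let $j$ be the first index with $c_{s_j}\ne c_{s_1}$. Take whichever of $1$ and $j$ has the smaller coarse label.

The indicator that two labels $c,c'$ are equal has norm at most $1$, because it equals $\mathbb E[\sigma_c\sigma_{c'}]$ for independent uniform signs $\sigma$. The same holds for equality of their first few bits. Splitting on the first differing bit shows that $\mathbb 1\{c_{s_j}<c_{s_{j'}}\}$ has norm at most $K$. The event that $i$ is the first index with the smallest fine label is a disjoint union of $B^2$ product events. Consequently $\|\mathbb 1\{\iota=i\}\|\le HK+B^2$. By (13), for every $\omega$,

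$$\sum_{\mathbf s}(v_J-\lambda_{s_\iota}w_J)\le H2^H\delta\,(HK+B^2).\tag{14}$$

It remains to compare $\lambda_{s_\iota}$ with $\lambda_{\min}$. If all coarse labels agree, then $\ell_{s_\iota}$ is within $1/B$ of the minimum, so $\lambda_{s_\iota}-\lambda_{\min}\le\Lambda/B$. Otherwise, some index $j$ has a larger coarse label than $\iota$. Then $\lambda_{s_\iota}\le\Lambda e^{-d}$, where $d=\ell_{s_j}-\ell_{s_\iota}$. A fixed pair at distance $d$ receives different coarse labels with probability at most $d/B$, and $de^{-d}\le1$. Summing over pairs,

$$\mathbb E_\omega|\lambda_{s_\iota}-\lambda_{\min}|\le(H^2+1)\Lambda/B.\tag{15}$$

Average (14) over $\omega$, apply (12) and (15), and sum over $J$ in (11). This bounds the regret by $O_H(\delta K+\delta B^2+1/B)$. Take $B=\lceil\delta^{-1/3}\rceil$, noting that $\delta\le2$ always. If $\delta=0$, let $B\to\infty$. $\square$

### Proof of Theorem 5

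Proposition 1, Theorem 4 and Theorem 3 give the lower bounds on the three tolerances.

For the upper bounds, pad each example to $H$ actions with actions that have no inputs and no effects. For general tasks, use Theorem 1 with $\gamma=(1-\varepsilon)/4$ and $n=\lfloor\log_4C\rfloor$. For static tasks, use Theorem 2 with $n=\lfloor\log_2C\rfloor$, noting that $h\ge\ln n$. In both cases the regret exceeds $\varepsilon$ for large $C$. For soluble tasks, editing the reward $R=X_1$ to $R=1-X_1$ gives defect $2$, coverage $1$ and regret $1$. $\square$

## C Detailed Related Work

The closest work is Li et al. (2024), whose criterion builds on transportability (Bareinboim & Pearl, 2016) and strategic relevance (Koller & Milch, 2003). Jiang et al. (2022) preserve optimality under a biased curriculum by matching the target posterior, for policies that see the full history. Saengkyongam et al. (2021) study invariant policies in contextual bandits. These guarantees rest on exact invariance. The notion of solubility comes from Lauritzen & Nilsson (2001), and Carey et al. (2024) study exact graphical criteria for the value of information without it.

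Quantitative guarantees are known under other hypotheses. Kao & Subramanian (2021) and Liu & Zhang (2023) bound the loss from approximating common information in decentralized control. Definition 1 instead compares only the action values seen by each decision separately, and it allows the two state distributions to be far apart. Liao et al. (2026) study estimation error in confounded transfer, where a distribution-shift coefficient enters multiplicatively. We know of no earlier upper or lower bound on the regret in terms of the defect for insoluble tasks.

Several ingredients are borrowed. The contagion in Example 2 follows Rubinstein (1989) and Carlsson & van Damme (1993), and Oyama & Tercieux (2007) analyze contagion under non-common priors. Those works concern equilibria, whereas we compare global optima. The harmonic kernel is the classical witness for the logarithmic norm of triangular truncation (Kwapień & Pełczyński, 1970). The dyadic decomposition and the randomly shifted grid in Theorem 4 are standard devices. Comparing a maximizer of a common payoff with modified strategy profiles is in the spirit of Ui (2001).

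## D Limitations

The tolerances are sharp in $C$ for fixed $H$ and $\varepsilon$. We do not know whether the factor $3^H$ or the square root in Theorem 3 is necessary. As in Li et al. (2024), the source is optimized exactly. If $\pi^\circ$ is only $\zeta$-optimal there, the sum in (10) is at most $C\zeta$, and this term is added to the bound of Theorem 3. Finally, the defect is a supremum over policies. This strengthens the lower bounds, but we give no efficient procedure for estimating it.
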